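\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
\large\bf When is root-$n$ inference possible in partial functional linear regression?\\
Gaussian complexity and the geometry of the slope space
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\bf Abstract\end{center}

We study inference for the regression parameters in the partial functional linear model when the slope functions of the response and of the scalar predictors lie in the unit ball of a Banach space. Let $G_n$ be the worst-case Gaussian complexity of this ball over a bounded set of curves. If the dual space has cotype 2, we prove that uniform root-$n$ inference is possible if and only if $G_n=O(n^{-1/4})$. This covers Hilbert spaces, $L^q$ and Sobolev spaces with $q\ge2$, and H\"older spaces of non-integer order. Necessity holds in every Banach space. If the space is uniformly smooth of power $\tau\in(1,2)$ and the errors are sub-Gaussian, then $G_n^\tau\log n=O(n^{-1/2})$ suffices, and the exponent cannot be improved over this family of spaces. When the sufficient conditions hold with $o$ in place of $O$, an empirical likelihood ratio has a chi-square limit. For example, with sub-Gaussian errors, curves in the unit ball of $L^p$ and slopes in the unit ball of $L^{p/(p-1)}$, root-$n$ inference is possible exactly when $4/3\le p<\infty$.

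\section{Introduction}

The partial functional linear model is used to measure the effect of a few scalar predictors after adjusting for a curve. The usual adjustment projects out finitely many scores of the curve. Shin (2009) used principal components, and Zhou et al.\ (2016) used B-splines. Yuan and Zhang (2017) built empirical likelihood (EL) confidence regions on the spline fit and obtained a weighted chi-square limit. They assume that the curve is square integrable, that its covariance operator is injective, and that both the response and the scalar predictors depend on it linearly, through continuously differentiable slope functions. These conditions are sufficient. We ask what is really needed, in this doubly linear model, for a confidence region of diameter $O(n^{-1/2})$ to exist.

Some restriction on the nuisance functions is unavoidable in partially linear models (Ritov and Bickel (1990)). General theories ask for a Donsker class (Hirshberg and Wager (2021)), or for nuisance estimators whose errors have product $o(n^{-1/2})$ (Chernozhukov et al.\ (2018)). When both nuisance functions range over one class, either requirement corresponds roughly to Gaussian complexity $n^{-1/2}$. Such conditions already cover balls of a Hilbert space. Structure-agnostic theory (Balakrishnan et al.\ (2023), Gu et al.\ (2026), Gu (2026), Hu and Simchi-Levi (2026)) describes what can be guaranteed from the accuracy of a generic learner. It does not aim to decide whether a given class permits root-$n$ inference.

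That question has been answered for particular classes. For H\"older functions of $m$ variables the critical smoothness is $m/4$, half of the Donsker value; see Donald and Newey (1994), Robins et al.\ (2009) and Cattaneo et al.\ (2018). Sparse and approximately sparse classes are treated by Cai and Guo (2017) and Bradic et al.\ (2019). Each of these arguments uses the specific form of the class.

In this paper we give an answer in terms of the Gaussian complexity $G_n$ and the geometry of the norm on the slope functions. The rates we attain are as follows; the last two assume sub-Gaussian errors.
\begin{center}
\begin{tabular}{lll}
\hline
Slope space & Error of $\hat\beta$ & Critical power of $n$ for $G_n$\\
\hline
dual of cotype 2 & $n^{-1/2}+G_n^2$ & $n^{-1/4}$\\
$\tau$-smooth, $1<\tau<2$ & $n^{-1/2}+G_n^\tau\log n$ & $n^{-1/(2\tau)}$\\
arbitrary & $n^{-1/2}+G_n$ & $n^{-1/2}$\\
\hline
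\end{tabular}
\end{center}
The rate in the last row is the familiar one. In the first row, $G_n=O(n^{-1/4})$ is necessary and sufficient for each space and each bounded set of curves, with no logarithmic gap. In the other rows the critical power is sharp in the worst case over spaces. No condition is placed on the covariance operator. The results are in the spirit of Hoffmann-J\o rgensen and Pisier (1976), who characterized the central limit theorem by type 2. For $L^p$ curves, however, inference on $\beta$ remains possible down to $p=4/3$. We also show that least squares after a projection determined by the curves, as with fixed splines or principal components, can work only for $4/3\le p\le4$.

Section 2 introduces the model and the estimator. Section 3 gives the EL confidence region. Section 4 contains the converse results and examples, and Section 5 contains the proofs.

\section{Asymptotic normality method}

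Let $F$ be a real Banach space of slope functions, with norm $\|\cdot\|$. A curve $x$ acts on $F$ as a continuous linear functional, for instance by $\ip{x}{\alpha}=\int_0^1x(t)\alpha(t)dt$. Its norm in the dual space $F^*$ is $\|x\|_*$. The Euclidean norm is $|\cdot|$. We observe $n$ independent copies $(X_i,{\bf Z}_i,Y_i)$ from the model
\[
Y={\bf Z}^T\beta+\ip{X}{\alpha}+\epsilon ,
\]
where ${\bf Z}\in\R^d$ and $d$ is fixed. All pairings $\ip{X_i}{\alpha}$ and norms $\|\sum_ic_iX_i\|_*$ are assumed measurable. We use the following assumptions.

\medskip
(A1) $Z_j=\ip{X}{g_j}+\eta_j$ for $j=1,\dots,d$, with $\E(\eta|X)=0$. Moreover $\|\alpha\|\le1$, $\|g_j\|\le1$ and $\sum_j|\beta_j|\le1$.

(A2) The error $\epsilon$ is independent of $(X,{\bf Z})$, with $\E\epsilon=0$, $\sigma^2=\E\epsilon^2\ge1/B$ and $\E\epsilon^4\le B$. Also $\E(\eta\eta^T|X)\succeq I/B$ and $\E(|\eta|^4|X)\le B$.

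(A3) $\E\exp(\epsilon^2/B)\le2$ and $\E\{\exp(|\eta|^2/B)|X\}\le2$.
\medskip

The constant $B$ is fixed, and large enough to allow independent normal errors with variances in $[1,2]$. Put $\Sigma=\E\eta\eta^T$. The linearity in (A1) and the independence in (A2) are as in Yuan and Zhang (2017). Our moment bounds on $\eta$ are conditional, whereas theirs are unconditional.

Throughout, $\xi_1,\xi_2,\dots$ are independent standard normal variables, independent of the data. We distinguish three cases.

\medskip
\textit{Case I.} $F^*$ has cotype 2: $\sum_j\|x_j\|_*^2\le S\,\E\|\sum_j\xi_jx_j\|_*^2$ for all finite families in $F^*$.

\textit{Case II.} $F$ is $\tau$-smooth for some $1<\tau<2$:
\[
\tfrac12\big(\|a+b\|^\tau+\|a-b\|^\tau\big)\le\|a\|^\tau+S\|b\|^\tau,\qquad a,b\in F.
\]

\textit{Case III.} $F$ is arbitrary.
\medskip

Case I includes Hilbert spaces, $L^q$ for $2\le q\le\infty$, and Sobolev spaces $W^{s,q}$ for $2\le q<\infty$. It also includes $C^m[0,1]$ and H\"older spaces of non-integer order, whose duals are isomorphic to $L^1$ spaces. Case II includes $L^\tau$. Smoothness here is a property of the norm, and does not require the slope functions to be differentiable. Constants $c,C$ depend only on $d,B,S,\tau$, unless a fixed class of curves is under discussion.

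The Gaussian complexity of the observed curves is
\[
\hat G_n=\frac1n\E_\xi\Big\|\sum_{i=1}^n\xi_iX_i\Big\|_* .
\]
Define
\[
\varrho_n=\frac{\log n}{n}+
\begin{cases}\hat G_n^2&\text{in Case I},\\ \hat G_n^\tau\log n&\text{in Case II},\\ \hat G_n&\text{in Case III}.\end{cases}
\]
Let $T:F\to\R^n$ be given by $Ta=(\ip{X_i}{a})_{i\le n}$. The next lemma is deterministic. It takes the place of spline approximation, and Case II is its main content.

\begin{lemma}\label{geom}
Let $n\ge2$, $1\le k\le n$ and $D=C(n/k)^2n\varrho_n$. There exist an orthogonal projection $A$ of rank at most $k$ and a finite subset $\mathcal N$ of the range of $P=I-A$, both depending only on the curves and on $k$, such that
\[
\log|\mathcal N|\le D,\qquad \sup_{\|a\|\le1}\ \min_{\nu\in\mathcal N}|PTa-\nu|^2\le D .
\]
In Case I one can take $\mathcal N=\{0\}$.
\end{lemma}

For $v\in\R^n$, let $r(v)=Pv-\hat\nu$, where $\hat\nu$ is a point of $\mathcal N$ nearest to $Pv$. Thus we first project out $k$ directions and then fit what remains by least squares over $\mathcal N$. Let $\tilde{\bf Z}$ be the $n\times d$ matrix obtained by applying $r$ to each column of the predictor matrix, and denote its rows by $\tilde{\bf Z}_i^T$. With ${\bf Y}=(Y_1,\dots,Y_n)^T$, set
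\[
\tilde{\bf Y}=2r({\bf Y}/2),\qquad \hat\beta=(\tilde{\bf Z}^T\tilde{\bf Z})^{-1}\tilde{\bf Z}^T\tilde{\bf Y}.
\]
We put $\hat\beta=0$ if the matrix is singular. In Case I we always take $\mathcal N=\{0\}$, so that $\hat\beta$ is the profile least squares estimator with hat matrix $A$.

Theorems \ref{rate} and \ref{el} hold along any sequence of distributions satisfying their assumptions. Their conclusions are therefore uniform.

\begin{theorem}\label{rate}
Assume (A1) and (A2). In Cases II and III assume also (A3).

(i) If $\varrho_n=o_p(1)$ and $k=\lfloor n/2\rfloor$, then $|\hat\beta-\beta|=O_p(n^{-1/2}+\varrho_n)$.

(ii) If $\sqrt n\varrho_n=o_p(1)$ and $k=\lceil n\min\{1/2,(\sqrt n\varrho_n)^{1/3}\}\rceil$, then
\[
\sqrt n(\hat\beta-\beta)=\Sigma^{-1}\frac1{\sqrt n}\sum_{i=1}^n\eta_i\epsilon_i+o_p(1),
\qquad \frac{\sqrt n}{\sigma}\Sigma^{1/2}(\hat\beta-\beta)\Rightarrow N(0,I_d).
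\]
\end{theorem}

The variance $\sigma^2\Sigma^{-1}$ is the one obtained by Zhou et al.\ (2016) for smooth slopes. In Case I the map $r$ is linear, and the bounds 1 in (A1) may be replaced by unknown constants. In Cases II and III the procedure uses these bounds. We make no claim about computational cost.

\section{The empirical likelihood method}

Following the usual construction for partially linear models (Shi and Lau (2000)), we use residuals in both factors of the estimating function:
\[
{\bf W}_i(b)=\tilde{\bf Z}_i(\tilde Y_i-\tilde{\bf Z}_i^Tb),\qquad b\in\R^d .
\]
The EL ratio of Owen (1990) is
\[
\mathcal R_n(b)=\sup\Big\{\prod_{i=1}^nn\pi_i:\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_i{\bf W}_i(b)=0\Big\},
\]
with value zero if the constraints are infeasible. The confidence region of level $1-\gamma$ is
\[
\mathcal C_n=\{b:-2\log\mathcal R_n(b)\le\chi^2_d(1-\gamma)\}.
\]

\begin{theorem}\label{el}
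Under the conditions of Theorem \ref{rate}(ii), $-2\log\mathcal R_n(\beta)\Rightarrow\chi^2_d$ at the true $\beta$. For every fixed $L$,
\[
\sup_{|b-\beta|\le L/\sqrt n}\Big|-2\log\mathcal R_n(b)-\frac n{\sigma^2}(\hat\beta-b)^T\Sigma(\hat\beta-b)\Big|=o_p(1).
\]
Moreover $\Pr(\beta\in\mathcal C_n)\to1-\gamma$, and the diameter of $\mathcal C_n$ is $O_p(n^{-1/2})$.
\end{theorem}

In Case I, Wilks' theorem therefore needs only (A1), (A2) and $\hat G_n=o_p(n^{-1/4})$.

\section{Sharpness and examples}

Let $\mathcal X$ be a bounded subset of $F^*$, and define
\[
G_n=\sup_{x_1,\dots,x_n\in\mathcal X}\frac1n\E\Big\|\sum_{i=1}^n\xi_ix_i\Big\|_* .
\]
Let $\mathcal P$ consist of all distributions satisfying (A1)--(A3) with $X\in\mathcal X$ almost surely. We say that \textit{root-$n$ inference is possible} if some sequence of estimators $\check\beta_n$ satisfies
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P}\Pr\big(|\check\beta_n-\beta|>L/\sqrt n\big)=0 .
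\]
Such estimators give uniformly valid confidence balls of radius $O(n^{-1/2})$ at every level. Our proofs that root-$n$ inference is impossible also exclude all uniformly valid regions of diameter $O_p(n^{-1/2})$, at any level above $1/2$.

\begin{theorem}\label{iff}
For every Banach space $F$ and every bounded $\mathcal X\subset F^*$, root-$n$ inference is possible only if $G_n=O(n^{-1/4})$. If $F^*$ has cotype 2, this condition is also sufficient.
\end{theorem}

In Case II, Theorem \ref{rate} gives root-$n$ inference whenever $G_n=O(n^{-a})$ with $a>1/(2\tau)$. This exponent is best possible.

\begin{theorem}\label{sharp}
Let $1<\tau<2$ and $0<a<1/(2\tau)$. There exist a $\tau$-smooth space $F$ and a bounded $\mathcal X\subset F^*$ with $G_n=O(n^{-a})$ for which root-$n$ inference is impossible.
\end{theorem}

Letting $\tau$ decrease to 1 shows that the exponent $1/2$ in Case III cannot be lowered either. Theorem \ref{sharp} is a worst-case statement. We do not characterize each individual class in Case II, and we do not know whether the logarithm there can be removed.

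Now write $1/p+1/p'=1$.

\begin{corollary}\label{lp}
Let $1\le p\le\infty$, let $\mathcal X$ be the unit ball of $L^p[0,1]$, and let $F=L^{p'}[0,1]$.

(i) Root-$n$ inference is possible if and only if $4/3\le p<\infty$.

(ii) The conclusions of Theorem \ref{el} hold uniformly over $\mathcal P$ if $4/3<p<\infty$. If $p=4/3$, they hold for each fixed distribution in $\mathcal P$.

(iii) Let $d=1$, and let ${\bf Z}$ be the vector of predictors. Consider the estimators ${\bf Z}^T(I-A){\bf Y}/{\bf Z}^T(I-A){\bf Z}$, where $A$ is an orthogonal projection of rank at most $n/2$ that depends only on the curves. Some estimator of this form is uniformly root-$n$ consistent if and only if $4/3\le p\le4$.
\end{corollary}

For $4/3\le p<2$ the complexity is of order $n^{-1/p'}$, well outside the Donsker range. Two further examples show the scope of the results.

First, let $X$ be evaluation at a point of $[0,1]^m$, and let $F$ be the H\"older space of non-integer order $s<m/2$. This is the ordinary partially linear model, and $G_n\asymp n^{-s/m}$. Theorem \ref{iff} recovers the known threshold $s\ge m/4$.

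Second, let $X$ be a surface in the unit ball of the mixed-norm space $L^p(L^q)$, where $1<p<2<q<\infty$, and let $F=L^{p'}(L^{q'})$. Then $G_n\asymp n^{-1/p'}$, and $F$ is $q'$-smooth (Figiel (1976)). Case I does not apply, and Case III does not give the root-$n$ rate. Case II gives the conclusions of Theorem \ref{el} whenever $2/p-1/q<1$.

\section{Proof}

We use the following standard facts (Ledoux and Talagrand (1991)). All moments of a seminorm of a centered Gaussian vector are equivalent. For $1\le p<\infty$, $L^p$ has type $\min(p,2)$ and cotype $\max(p,2)$. By Sudakov's inequality, a set $K\subset\R^n$ can be covered by $\exp(Cw^2/t^2)$ balls of radius $t$, where $w=\E\sup_{\mu\in K}\xi^T\mu$.

Case I of Lemma \ref{geom} is a known property of cotype 2; see Pisier (1989). For Case II we combine uniform smoothness with three known devices: the $\ell$-position of Figiel and Tomczak-Jaegermann, Pisier's approximation of the projection on linear functions (both in Pisier (1989)), and the disjoint translates in Talagrand's proof of the dual Sudakov inequality.

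\medskip
{\bf Proof of Lemma \ref{geom}:} Let $K$ be the closure of $\{Ta:\|a\|\le1\}$, and write $G=\hat G_n$. Then
\[
w=\E\sup_{\mu\in K}\xi^T\mu=\E\|T^*\xi\|_*=nG.
\]
We may assume $G>0$. In Case III, take $A=0$ and apply Sudakov's inequality with $t^2=w$.

In Case I, choose orthonormal vectors $v_1,\dots,v_n$ successively, each maximizing $s_j=\|T^*v_j\|_*$. Let $A$ project on the span of the first $k$. The $s_j$ are nonincreasing and $\sup_{\mu\in K}|P\mu|\le s_k$. By cotype 2 and rotation invariance,
\begin{equation}\label{width}
ks_k^2\le\sum_js_j^2\le S\,\E\Big\|\sum_j\xi_jT^*v_j\Big\|_*^2\le Cw^2 .
\end{equation}
Hence $s_k^2\le C(n/k)nG^2$, as required.

We prove Case II in four steps. We work in the range of $T$, whose dimension is $m\le n$, and $\xi$ now denotes a standard normal vector in that space.

\textit{Step 1: a change of coordinates.} Let $f(y)=\inf\{\|a\|^\tau:Ta=y\}$. This is the $\tau$th power of the norm with unit ball $K$. Taking nearly optimal preimages of $y$ and $z$ gives
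\[
0\le f(y+z)+f(y-z)-2f(y)\le2Sf(z).
\]
Since $f$ is convex and $\tau>1$, it follows that $f$ is continuously differentiable and that
\[
0\le f(y+z)-f(y)-z^T\nabla f(y)\le2Sf(z).
\]

Choose a linear map $u$ maximizing $|\det u|$ subject to $\E f(u\xi)\le G^{-\tau}$. The constraint holds with equality. By polar decomposition and rotation invariance, we may take $u$ symmetric and positive definite. Put $\varphi=f\circ u$. Adding the last display to the same inequality at $(y+z,-z)$ yields
\begin{equation}\label{mono}
0\le z^T\{\nabla\varphi(y+z)-\nabla\varphi(y)\}\le4S\varphi(z).
\end{equation}
The Lagrange condition for perturbations $u(I+tH)$, together with Euler's identity $y^T\nabla\varphi(y)=\tau\varphi(y)$, gives
\begin{equation}\label{iso}
\E\{\nabla\varphi(\xi)\xi^T\}=\kappa I,\qquad \kappa=\tau G^{-\tau}/m .
\end{equation}
By H\"older's inequality and the equivalence of Gaussian moments,
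\begin{equation}\label{trace}
\tr u=\E\,\xi^Tu\xi\le\big(\E\|T^*\xi\|_*^{\tau'}\big)^{1/\tau'}\big(\E f(u\xi)\big)^{1/\tau}\le Cw/G=Cn .
\end{equation}
The norm $\varphi^{1/\tau}$ has Lipschitz constant at most $C\E\varphi(\xi)^{1/\tau}\le C/G$. Hence $|\nabla\varphi|\le CG^{-1}\varphi^{1-1/\tau}$. Since $2(1-1/\tau)\le1$, Jensen's inequality gives
\begin{equation}\label{grad}
(\E|\nabla\varphi(\xi)|^2)^{1/2}\le CG^{-\tau}\le C\kappa n .
\end{equation}

\textit{Step 2: linearization.} For a polynomial $q$ of degree at most $\ell$, Bernstein's inequality states that $|q'(0)|\le2\ell\sup_{|s|\le1/2}|q(s)|$. By the Hahn--Banach theorem there is a signed measure $\omega$ on $[-1/2,1/2]$, of total variation at most $2\ell$, with
\[
\int s\,d\omega=1,\qquad \int s^jd\omega=0\quad(j=0,2,3,\dots,\ell).
\]
Define
\[
h(y)=\int\E\,\nabla\varphi\big(sy+\sqrt{1-s^2}\,\xi\big)\,d\omega(s).
\]
By Mehler's formula, this operation multiplies the Hermite component of $\nabla\varphi$ of degree $j$ by $\int s^jd\omega$. The component of degree one is $\kappa y$, by (\ref{iso}). Thus (\ref{grad}) gives
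\[
(\E|h(\xi)-\kappa\xi|^2)^{1/2}\le2\ell2^{-\ell}C\kappa n\le\kappa/100
\]
for a suitable integer $\ell\le C\log n$. The set
\[
\Omega=\{y:|h(y)-\kappa y|\le\kappa/20\}
\]
therefore has Gaussian measure at least $0.96$. It is symmetric because $h$ is odd.

Apply (\ref{mono}) with increment $sz$, and use $|s|^{\tau-1}\le1$. For all $y$ and $z$ we obtain
\[
|z^T\{h(y+z)-h(y)\}|\le8S\ell\varphi(z).
\]
If both $y$ and $y+z$ belong to $\Omega$, then $\kappa|z|^2\le8S\ell\varphi(z)+\kappa|z|/10$. Consequently,
\begin{equation}\label{key}
|z|^2\le\frac{16S\ell}{\kappa}\varphi(z)+\frac1{100}\qquad\text{for all }z\in\Omega-\Omega .
\end{equation}

\textit{Step 3: counting.} Put $K_0=u^{-1}K=\{\varphi\le1\}$ and
\[
Q=1+16S\ell\,2^\tau/\kappa\le C(1+nG^\tau\log n),\qquad t_j=2^j\sqrt{2Q}.
\]
Let $J$ be the first integer with $Q4^{-J}\le1/10$. Then $Q4^{-j}>1/40$ for $0\le j\le J$.

Fix such a $j$. Suppose that $z_1,\dots,z_M\in K_0$ lie within distance $2t_j$ of a point $z_0$, and have pairwise distances greater than $t_j$. Take $s=4^{-j}$. For $i\ne l$, the vector $z=s(z_i-z_l)$ satisfies $|z|^2>2Q4^{-j}$ and $\varphi(z)\le(2s)^\tau$. The right side of (\ref{key}) is then at most $Qs^\tau+1/100<2Q4^{-j}$. So $z\notin\Omega-\Omega$, and the sets $\Omega+s(z_i-z_0)$ are disjoint.

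Translating a symmetric set by $v$ multiplies its Gaussian measure by at least $e^{-|v|^2/2}$. Since $|s(z_i-z_0)|^2/2\le4Q4^{-j}$, we conclude that
\begin{equation}\label{pack}
M\le\exp(4Q4^{-j})/0.96 .
\end{equation}
For $j=J$ the bound is less than 2. As $K_0$ is convex and contains 0, it lies in the ball of radius $t_J$ about 0. For $j<J$, a maximal separated set shows that the part of $K_0$ in any ball of radius $t_{j+1}$ is covered by balls of radius $t_j$ whose number is bounded by (\ref{pack}). Multiplying these bounds and using $J\le CQ$, we cover $K_0$ by at most $e^{CQ}$ balls of radius $\sqrt{2Q}$.

\textit{Step 4: projection.} Let $A$ project on the eigenvectors of $u$ belonging to its $\min(k,m)$ largest eigenvalues. By (\ref{trace}), the operator norm of $Pu$ is at most $Cn/k$. Let $\mathcal N$ be the image under $Pu$ of the centers from Step 3. Then $\log|\mathcal N|\le CQ$, and each point of $PK$ has squared distance at most $C(n/k)^2Q$ from $\mathcal N$. Since $Q\le Cn\varrho_n$, this proves Case II.

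Finally, the choices can be made measurably. Fix them on a countable Hausdorff-dense family of the possible sets $K$. Then use the first member of the family that is within distance 1 of $K$ and has width at most $2w$. This changes only the constant in $D$.
\qed

\medskip
In the next two lemmas, $\eta$ denotes the $n\times d$ matrix with rows $\eta_i^T$, and $\epsilon$ the vector of errors. Put $e=\tilde{\bf Y}-\tilde{\bf Z}\beta$. We may assume $D\ge1$.

\begin{lemma}\label{resid}
Under the assumptions of Theorem \ref{rate}, $\tilde{\bf Z}=P\eta+\Delta$ and $e=P\epsilon+\delta$, where $\delta$ and the columns of $\Delta$ have squared length $O_p(D)$. Moreover,
\[
\tilde{\bf Z}^Te=\eta^TP\epsilon+O_p(D),\qquad \tilde{\bf Z}^T\tilde{\bf Z}=\eta^TP\eta+O_p(D).
\]
\end{lemma}

{\bf Proof:} Condition on the curves. Let $\mathcal Z$ consist of $\epsilon$ and the columns of $\eta$. By (A1), each predictor column, and also ${\bf Y}/2$, has the form $v=Ta+\zeta$, where $\|a\|\le1$ and $\zeta$ is an absolutely convex combination of members of $\mathcal Z$. Write $r(v)=P\zeta+\delta_v$, with $\delta_v=PTa-\hat\nu$ in the range of $P$. After expanding the products, it suffices to show that
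\begin{equation}\label{cross}
|\delta_v|^2=O_p(D),\qquad \delta_v^T\zeta'=O_p(D)\quad\text{for }\zeta'\in\mathcal Z .
\end{equation}
In Case I, $\delta_v=PTa$ is fixed and $|\delta_v|^2\le D$. Chebyshev's inequality gives (\ref{cross}).

In the other cases, (A3) and a union bound give
\[
M:=\max_{\zeta'\in\mathcal Z}\ \max_{\nu\in\mathcal N}\frac{|(PTa-\nu)^T\zeta'|}{|PTa-\nu|}=O_p(\sqrt D),
\]
where $0/0=0$. Choose $\nu_0\in\mathcal N$ such that $\delta_0=PTa-\nu_0$ has $|\delta_0|^2\le D$. By the definition of $\hat\nu$, we have $|P\zeta+\delta_v|^2\le|P\zeta+\delta_0|^2$. Hence
\[
|\delta_v|^2\le D+2M\sqrt D+2M|\delta_v| .
\]
Together with $|\delta_v^T\zeta'|\le M|\delta_v|$, this proves (\ref{cross}).
\qed

\medskip
{\bf Proof of Theorem \ref{rate}:} Given the curves, (A2) implies that $\eta^TP\eta$ has mean at least $(n-k)I/B$ and entries of variance $O(n)$. The second moment of $|\eta^TP\epsilon|$ is also $O(n)$. In (i), $D\le Cn\varrho_n=o_p(n)$. The claim follows from Lemma \ref{resid} and the identity $\hat\beta-\beta=(\tilde{\bf Z}^T\tilde{\bf Z})^{-1}\tilde{\bf Z}^Te$.

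In (ii), $k=o_p(n)$ and $D=o_p(\sqrt n)$. The conditional means of $|\eta^TA\epsilon|^2$ and $\tr(\eta^TA\eta)$ are at most $Ck$. Therefore
\begin{equation}\label{expand}
n^{-1/2}\tilde{\bf Z}^Te=n^{-1/2}\sum_i\eta_i\epsilon_i+o_p(1),\qquad n^{-1}\tilde{\bf Z}^T\tilde{\bf Z}=\Sigma+o_p(1).
\end{equation}
The vectors $\eta_i\epsilon_i$ are independent and centered, with covariance $\sigma^2\Sigma$ and fourth moment at most $B^2$. Lyapunov's theorem completes the proof.
\qed

\begin{lemma}\label{second}
Under the conditions of Theorem \ref{rate}(ii),
\[
\sum_i|{\bf W}_i(\beta)-\eta_i\epsilon_i|^2=o_p(n),\qquad \sum_i|\tilde{\bf Z}_i|^4=O_p(n).
\]
\end{lemma}

{\bf Proof:} For $\zeta\in\mathcal Z$, the conditional mean of $(A\zeta)_i^4$ is at most
\[
C\Big(\sum_jA_{ij}^2\Big)^2=CA_{ii}^2\le CA_{ii}.
\]
Thus $\sum_i(A\zeta)_i^4=O_p(k)$. Also $\sum_i\delta_i^4\le|\delta|^4=O_p(D^2)$, and likewise for the columns of $\Delta$. Hence
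\[
\sum_i|\tilde{\bf Z}_i-\eta_i|^4+\sum_i(e_i-\epsilon_i)^4=O_p(k+D^2)=o_p(n).
\]
Since $\sum_i(|\eta_i|^4+\epsilon_i^4)=O_p(n)$ and ${\bf W}_i(\beta)=\tilde{\bf Z}_ie_i$, both claims follow from the Cauchy--Schwarz inequality.
\qed

\medskip
{\bf Proof of Theorem \ref{el}:} If $1+\lambda^T{\bf W}_i(b)>0$ for all $i$, Jensen's inequality gives
\begin{equation}\label{dual}
-2\log\mathcal R_n(b)\ge2\sum_i\log\{1+\lambda^T{\bf W}_i(b)\}.
\end{equation}
Equality holds at a stationary point of the right side, with $\pi_i=n^{-1}\{1+\lambda^T{\bf W}_i(b)\}^{-1}$.

For $|b-\beta|\le L/\sqrt n$, Lemma \ref{second} gives $\sum_i|{\bf W}_i(b)-{\bf W}_i(\beta)|^2=O_p(1)$. So, uniformly in such $b$,
\[
\frac1n\sum_i{\bf W}_i(b){\bf W}_i(b)^T=\sigma^2\Sigma+o_p(1),\qquad \max_i|{\bf W}_i(b)|=o_p(\sqrt n).
\]
By (\ref{expand}), also $U:=n^{-1/2}\sum_i{\bf W}_i(b)=\sqrt n\,\Sigma(\hat\beta-b)+o_p(1)$. For $\lambda=v/\sqrt n$, the right side of (\ref{dual}) equals
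\[
2v^TU-\sigma^2v^T\Sigma v+o_p(1),
\]
uniformly on bounded sets of $v$. It is concave and $U=O_p(1)$. With probability tending to one it therefore has a stationary maximum, of value $U^T\Sigma^{-1}U/\sigma^2+o_p(1)$. This proves the uniform expansion. The chi-square limit and the coverage statement follow from Theorem \ref{rate}(ii).

For the diameter, let $b$ be arbitrary. Take $\lambda$ in the direction of $\sum_i{\bf W}_i(b)$, with length $\frac12(\sum_i|{\bf W}_i(b)|^2)^{-1/2}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, (\ref{dual}) gives
\[
-2\log\mathcal R_n(b)\ge\frac{|\sum_i{\bf W}_i(b)|}{(\sum_i|{\bf W}_i(b)|^2)^{1/2}}-\frac12 .
\]
Put $x=\sqrt n|b-\beta|$. With probability tending to one, the numerator is at least $\sqrt n\{cx-O_p(1)\}$. The denominator is at most $(\sqrt n+x)O_p(1)$. The $O_p$ terms do not depend on $b$. Hence, with probability arbitrarily close to one for large $L$ and $n$, no $b$ with $x>L$ belongs to $\mathcal C_n$.
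\qed

\medskip
For the lower bounds, we make a random confounder imitate correlated noise. Constructions of this kind were used for H\"older classes by Wang et al.\ (2008) and Robins et al.\ (2009).

\begin{lemma}\label{chi}
Let $x_1,\dots,x_N\in\mathcal X$, let $0<t\le1/2$, and let $\theta$ be a random vector in $\{-1,1\}^N$. Suppose that for each possible value of $\theta$ there is $a_\theta$ with $\|a_\theta\|\le1$ and $\ip{x_j}{a_\theta}=t\theta_j$ for all $j$. Then there exist $P_0\in\mathcal P$ with $\beta_1=t^2/(1+t^2)$, and $P_\theta\in\mathcal P$ with $\beta=0$, such that
\[
1+\chi^2(\E P_\theta^n\,\|\,P_0^n)\le e^{Cnt^6}\,\E\exp(n\rho\,\theta^T\theta'/N).
\]
Here $\theta'$ is an independent copy of $\theta$, and $\rho\in[0,Ct^2]$ depends only on $t$.
\end{lemma}

{\bf Proof:} We may take $d=1$, since independent normal predictors with zero coefficients can be added. Let $X=x_J$, with $J$ uniform on $\{1,\dots,N\}$. Revealing $J$ can only increase the divergence.

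Under $P_\theta$, let $\alpha=g_1=a_\theta$ and $\beta=0$, with independent standard normal errors. Under $P_0$, let $(Z,Y)$ be centered normal and independent of $J$, with variances $1+t^2$ and covariance $t^2$. The latter is a member of $\mathcal P$ with $\alpha=g_1=0$ and $\beta=t^2/(1+t^2)$.

Put $z=2t^2$. In both cases $(Z-Y)/\sqrt2$ is standard normal and independent of $(J,Z+Y)$. Given $J$, the variable $(Z+Y)/\sqrt2$ has law $N(\sqrt z\,\theta_J,1)$ under $P_\theta$ and law $N(0,1+z)$ under $P_0$. A Gaussian integral shows that the conditional $P_0$-mean of the product of the likelihood ratios of $P_\theta$ and $P_{\theta'}$ is
\[
c_+=\frac{1+z}{\sqrt{1+2z}}\,e^{z/(1+2z)}\ \text{ if }\theta_J=\theta'_J,\qquad
c_-=\frac{1+z}{\sqrt{1+2z}}\,e^{-z}\ \text{ otherwise}.
\]
The common factor is $1+z^2/2+O(z^3)$, and the average of the two exponentials is $1-z^2/2+O(z^3)$. So $c_\pm=\bar c(1\pm\rho)$, with $\bar c=1+O(t^6)$ and $0\le\rho\le Ct^2$. Averaging over $J$ and taking $n$ independent observations gives
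\[
1+\chi^2\le\bar c^{\,n}\,\E(1+\rho\,\theta^T\theta'/N)^n,
\]
which implies the claim.
\qed

\medskip
Suppose that, along a subsequence, this divergence tends to zero while $\sqrt n\,t^2\to\infty$. The two hypotheses are then asymptotically indistinguishable, and their values of $\beta$ are farther apart than any multiple of $n^{-1/2}$. Hence root-$n$ inference is impossible. We shall also use the bound
\begin{equation}\label{cube}
\E\exp(n\rho\,\theta^T\theta'/N)=\cosh^N(n\rho/N)\le\exp(Cn^2t^4/N),
\end{equation}
valid when $\theta$ is uniform on $\{-1,1\}^N$.

\medskip
{\bf Proof of Theorem \ref{iff}:} Sufficiency follows from Theorem \ref{rate}(i), because $\hat G_n\le G_n$.

For necessity, let $v(t)$ be the supremum of those $N$ for which there are $x_1,\dots,x_N\in\mathcal X$ with
\[
[-t,t]^N\subset\{(\ip{x_j}{a})_{j\le N}:\|a\|\le1\}.
\]
We first show that root-$n$ inference forces $\sup_tt^4v(t)<\infty$. Otherwise there is a sequence of such cubes with $Nt^4\to\infty$. Since $\mathcal X$ is bounded, $t$ is bounded and $N\to\infty$. Replacing $t$ by $\min(t,N^{-1/8})$, we may assume that $t\to0$. Choose $L\to\infty$ so slowly that $Lt^2\to0$ and $L^2/(Nt^4)\to0$, and put $n=\lceil Lt^{-4}\rceil$. Then
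\[
nt^6\to0,\qquad n^2t^4/N\to0,\qquad \sqrt n\,t^2\to\infty .
\]
Lemma \ref{chi} and (\ref{cube}) now exclude root-$n$ inference.

It remains to pass from cubes to complexity. A class $\mathcal F\subset\R^n$ is said to $t$-shatter a set of coordinates if there are levels $h_j$ with the following property: for every choice of signs $\theta_j$ on that set, some $f_\theta\in\mathcal F$ is at least $h_j+t$ where $\theta_j=1$ and at most $h_j$ where $\theta_j=-1$. Let $v(\mathcal F,t)$ be the largest size of such a set. Rudelson and Vershynin (2006) proved that $\int_0^\infty\sqrt{v(\mathcal F,t)}\,dt$ is equivalent, up to absolute constants, to the uniform $L^2$ entropy integral of $\mathcal F$. With Dudley's inequality, their theorem gives
\[
\E\sup_{f\in\mathcal F}\sum_{i=1}^n\xi_if_i\le C\sqrt n\int_0^\infty\sqrt{v(\mathcal F,t)}\,dt .
\]

Apply this to $\mathcal F=\{(\ip{x_i}{a})_{i\le n}:\|a\|\le1\}$, which is convex and symmetric. On a $t$-shattered set, the $j$th coordinate of $(f_\theta-f_{-\theta})/2\in\mathcal F$ has sign $\theta_j$ and absolute value at least $t/2$. Comparing support functions shows that the convex hull of these restricted vectors contains the cube of half-side $t/2$. Thus
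\[
v(\mathcal F,t)\le\min\{n,v(t/2)\}\le\min(n,Ct^{-4}).
\]
It follows that
\[
G_n\le Cn^{-1/2}\int_0^\infty\min(\sqrt n,t^{-2})\,dt\le Cn^{-1/4}.
\]
\qed

\medskip
{\bf Proof of Theorem \ref{sharp}:} Fix $0<\delta<1/12$. For each $n\ge1$ set
\[
t=n^{-1/4+\delta},\qquad N=\lfloor n^{1+5\delta}\rfloor,\qquad H=nt^2 .
\]
Define
\[
a_0=\frac{1/4-\delta}{1+5\delta},\qquad a_1=\frac{1/4-\delta}{1/2+2\delta},
\]
so that $tN^{a_0}\le1$ and $tH^{a_1}=1$.

Draw a list of $M=\lceil e^{C_1H}\rceil$ independent uniform vectors from $\{-1,1\}^N$, and let $\theta,\theta'$ be chosen independently and uniformly from the list. By (\ref{cube}), for large $n$ the mean over lists of $\E\exp(n\rho\,\theta^T\theta'/N)$ is at most
\[
e^{n\rho}/M+\exp(Cn^2t^4/N)=1+o(1),
\]
provided $C_1$ is large. Fix a list attaining this bound, and use any list for small $n$.

Partition the positive integers into blocks, one of size $N$ for each $n$. Let $\mathcal V$ be the countable collection of all sequences $t\theta$, where $\theta$ belongs to the list for $n$ and the sequence is supported on the block for $n$. Let $F_0$ be the complex space $\ell_q$ with $q=1/a_0$. Let $F_1$ consist of the sums $\sum_{v\in\mathcal V}c_vv$ with summable complex coefficients, normed by the infimum of $\sum|c_v|$. Both spaces embed contractively in $\ell_\infty$.

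Put $\vartheta=2/\tau-1$. Let $F$ be the space of real sequences in the complex interpolation space $[F_0,F_1]_\vartheta$, and let $\mathcal X$ be the set of coordinate functionals. This set is bounded. Each $v\in\mathcal V$ has norm at most 1 in $F_0$ and in $F_1$, and hence in $F$. Since $nt^6\to0$ and $\sqrt n\,t^2\to\infty$, Lemma \ref{chi} shows that root-$n$ inference is impossible.

Next we check smoothness. With $c=(q-1)^{-1/2}$, the inequality
\[
\big\{\tfrac12(\|x+cy\|^s+\|x-cy\|^s)\big\}^{1/s}\le(\|x\|^s+\|y\|^s)^{1/s}
\]
holds in $F_0$ with $s=2$ (Ball et al.\ (1994)). It holds in $F_1$ with $s=1$ by the triangle inequality. Interpolate the linear map $(x,y)\mapsto(x+cy,x-cy)$, using Theorems 4.1.2 and 5.1.2 of Bergh and L\"ofstr\"om (1976). This gives the inequality in $F$ with $1/s=(1-\vartheta)/2+\vartheta=1/\tau$. So $F$ is $\tau$-smooth.

Finally we bound the complexity. Let $x_1,\dots,x_m\in\mathcal X$, with repetitions allowed, and put $z=\sum_i\xi_ix_i$. Since $F_0^*=\ell_{q'}$ and $q'\le2$,
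\[
\E\|z\|_{F_0^*}\le m^{1/q'}=m^{1-a_0}.
\]
Suppose that $m_n$ of the points lie in the block for $n$, and let $V_n$ be the maximum of $|\ip zv|$ over the members of $\mathcal V$ on that block. The triangle inequality and the Gaussian maximal inequality give
\[
(\E V_n^2)^{1/2}\le Ct\min(m_n,\sqrt{m_nH})\le CtH^{a_1}m_n^{1-a_1}=Cm_n^{1-a_1},
\]
where we used $0<a_1<1/2$. Therefore
\[
\E\|z\|_{F_1^*}=\E\max_nV_n\le\Big(\sum_n\E V_n^2\Big)^{1/2}\le Cm^{1-a_1}.
\]
Interpolation gives $\|z\|_*\le\|z\|_{F_0^*}^{1-\vartheta}\|z\|_{F_1^*}^{\vartheta}$. By H\"older's inequality,
\[
G_m\le Cm^{-(1-\vartheta)a_0-\vartheta a_1}.
\]
As $\delta\to0$, the quantity $(1-\vartheta)a_0+\vartheta a_1$ tends to $(1-\vartheta)/4+\vartheta/2=1/(2\tau)$. It exceeds $a$ for small $\delta$.
\qed

\medskip
{\bf Proof of Corollary \ref{lp}:} For $1\le p\le2$, we have $G_n\asymp n^{-1/p'}$. The upper bound follows from type $p$, and the lower bound from curves with disjoint supports. Case I applies, and $1/p'\ge1/4$ exactly when $p\ge4/3$. For $2<p<\infty$, type 2 gives $G_n=O(n^{-1/2})$. Case II applies with $\tau=p'>1$, so $\sqrt n\varrho_n\to0$ uniformly. For $p=\infty$, the Rademacher functions give $G_n\asymp1$. Theorems \ref{rate}--\ref{iff} now yield (i) and the uniform statement in (ii).

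Let $p=4/3$ and fix the distribution of $X$. Given $\delta>0$, choose a finitely valued function $X'$ of $X$ with $\E\|X-X'\|_p^p\le\delta^p$. By type $p$,
\[
\E\hat G_n\le C\delta n^{-1/4}+O(n^{-1/2}).
\]
Thus $\hat G_n=o_p(n^{-1/4})$, which completes (ii).

For (iii), the range $4/3\le p\le2$ is covered by Case I. If $2<p\le4$, use cotype $p$ in (\ref{width}) to obtain $ks_k^p\le Cw^p$. With $k=\lfloor n/2\rfloor$ and $w\le C\sqrt n$, this gives $s_k^2\le Cn^{1-2/p}\le C\sqrt n$. The proof of Theorem \ref{rate}(i) then applies with $\mathcal N=\{0\}$ and $D=C\sqrt n$.

In view of (i), it remains to exclude $4<p<\infty$. Divide $[0,1]$ into $m=C_2n$ equal intervals $I_j$, where $C_2$ is a large integer. Let $X$ take independent uniform signs on these intervals. Let $V$ be the resulting $n\times m$ matrix of signs, with columns $V_j$. The standard bound on the smallest singular value of a sign matrix gives $VV^T\succeq(m/2)I$ with probability tending to one. On this event, for $P=I-A$,
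\[
\frac1m\sum_j|PV_j|^2\ge\frac12\tr P\ge\frac n4 .
\]
Each term is at most $n$, so at least one seventh of them are at least $n/8$. Hence, for large $n$, there is a nonrandom $j$ with $\Pr(|PV_j|^2\ge n/8)\ge1/8$.

Take $\alpha=g_1=m^{1/p'}1_{I_j}$, which has norm one. Take $\beta=0$ and independent standard normal errors. Then
\[
{\bf Z}^TP{\bf Y}=m^{-2/p}|PV_j|^2+O_p(\sqrt n),\qquad {\bf Z}^TP{\bf Z}=O_p(n).
\]
Since $p>4$, the estimator exceeds $cn^{-2/p}$ with probability bounded away from zero. It is therefore not uniformly root-$n$ consistent.
\qed

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Ball, K., Carlen, E. A. and Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. \textit{Invent. Math.} 115.

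Bergh, J. and L\"ofstr\"om, J. (1976). \textit{Interpolation Spaces: An Introduction}. Springer.

Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \textit{Ann. Statist.} 45.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. \textit{Econometric Theory} 34.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \textit{Econom. J.} 21.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. \textit{J. Multivariate Anal.} 50.

Figiel, T. (1976). On the moduli of convexity and smoothness. \textit{Studia Math.} 56.

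Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \textit{Ann. Statist.} 49.

Hoffmann-J\o rgensen, J. and Pisier, G. (1976). The law of large numbers and the central limit theorem in Banach spaces. \textit{Ann. Probab.} 4.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Ledoux, M. and Talagrand, M. (1991). \textit{Probability in Banach Spaces}. Springer.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \textit{Ann. Statist.} 18.

Pisier, G. (1989). \textit{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.

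Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \textit{Ann. Statist.} 18.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \textit{Electron. J. Stat.} 3.

Rudelson, M. and Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. \textit{Ann. of Math.} 164.

Shi, J. and Lau, T.-S. (2000). Empirical likelihood for partially linear models. \textit{J. Multivariate Anal.} 72.

Shin, H. (2009). Partial functional linear regression. \textit{J. Statist. Plann. Inference} 139.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \textit{Ann. Statist.} 36.

Yuan, M. and Zhang, Y. (2017). Empirical likelihood inference for partial functional linear regression models based on B-spline. arXiv preprint.

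Zhou, J., Chen, Z. and Peng, Q. (2016). Polynomial spline estimation for partial functional linear regression models. \textit{Comput. Statist.} 31.

\end{document}
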